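# A Short Proof of the Regret and Violation Bounds for Safe Reinforcement Learning with Step-wise Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Xiong, Du and Huang (2023) on safe reinforcement learning with step-wise constraints. The theorem concerns the algorithm SUCBVI, for which they announce $\widetilde{\mathcal O}(\sqrt{H^3SAT})$ regret and $\widetilde{\mathcal O}(\min\{\sqrt{ST},S/\mathcal C_{\rm gap}\}+S^2AH^2)$ violation. We prove the violation bounds as printed. The printed regret statement needs three corrections, two of them one-line changes to the algorithm, and we show by counterexample that none can be omitted. With these corrections, we prove the announced rate for every $T$, with no lower-order term. The proof rests on one observation: decreasing value estimates have nested level sets, so a union bound over the $S!$ orderings of the states controls the whole model error.

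## 1 Introduction

In many applications of reinforcement learning (RL), an agent must keep away from dangerous states at every step. Xiong, Du and Huang (2023) model this requirement by a *step-wise* violation, which charges every visit to an unsafe state and allows no cancellation. Their algorithm SUCBVI learns which actions can lead to danger and runs optimistic value iteration on the remaining ones.

The analysis faces two challenges. First, the estimated kernel $\hat P^k$ and the estimated values $V^k$ come from the same data, so a direct bound on the model error $(\hat P^k-P)V^k$ loses a factor $\sqrt S$. The usual remedy subtracts the optimal value $V^*$, applies Bernstein's inequality to each transition probability, and absorbs the correction into a recursion with factor $1+1/H$.

Second, that remedy needs $V^{\pi^k}_{h+1}\le V^*_{h+1}$ for the executed policy $\pi^k$. The original proof uses this inequality, but it can fail here. The benchmark is optimal only among safe policies, and $\pi^k$ may earn more by being unsafe.

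We handle both challenges by bounding the model error without reference to $V^*$. If $V^k$ decreases with $k$, then the sets $\{s:V^k(s)>t\}$, $k=1,\dots,K$, are initial segments of one ordering of the states. A union bound over orderings costs $\log S!$. This cost is paid once for all $SA$ state-action pairs, so it is logarithmic per pair.

Our contributions are the following.

- **Regret.** We prove the bound $26\sqrt{H^3SAT\log(5SAHK/\delta)}$. One short lemma replaces Bernstein's inequality, the correction term and the $(1+1/H)$ recursion. The additive term of order $H^3S^2A$ in the original proof disappears.
- **Violation.** We obtain the worst-case and gap-dependent bounds from a single inequality. This part also covers the algorithm exactly as printed.
- **Corrections.** We do not prove the regret statement literally as printed, because it is false (Theorem 5.1). We keep the model, the benchmark, both bonuses and the confidence level, and make three corrections:
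  1. The horizon factor is $\sqrt{H^3}$, as in the original abstract, introduction and conclusion. Theorem 4.2 of the arXiv version displays $\sqrt{H^2}$.
  2. A state that is potentially unsafe at step $h+1$ is not automatically treated as such at step $h$.
  3. Value estimates are kept as running minima. UCBVI, on which SUCBVI is built, takes such a minimum, but the pseudocode of SUCBVI omits it.

## 2 Related Work

**Safe RL.** The closest work is Xiong et al. (2023). The model, the algorithm, the optimism argument and the idea of counting newly observed transitions are theirs, and we reprove what we use. Amani et al. (2021) and Shi et al. (2023) assume known safe actions or a known safe subgraph, while Wei et al. (2024) assume that every state has a safe action. Recently, Zuo et al. (2026) proved variance-dependent bounds for a related algorithm with state-action costs. Their safe sets are defined as in our second correction. Their regret bound contains a term $S\sqrt{AH^3\min\{K,\mathcal C\}}$ with an instance-dependent $\mathcal C$, so it does not give the $\sqrt S$ rate uniformly over instances.

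**Regret Analysis.** The standard argument and the running minimum are due to Azar et al. (2017); see Chen et al. (2026) for a recent account. Efroni et al. (2019) use decreasing value estimates to analyze greedy planning. Zhang et al. (2023) remove the $S^2A$ term for an unconstrained algorithm with doubling updates, through a union bound over "profiles" of visit counts. We follow them in bounding the error of all pairs jointly, but our union bound is over orderings and needs no doubling.

Decomposing a function into nested level sets is classical (Lovász, 1983), and value-sorted sets of states appear in Tossou et al. (2019). We have not found Lemma A.2 in the literature. For the costs we use the method of mixtures (Robbins, 1970).

## 3 The Safe MDP Model

**Episodic MDP.** There are $S$ states, $A$ actions, a horizon $H$ and a fixed initial state $s_1$. At step $h$, a pair $x=(s,a)$ has a known reward $r_h(x)\in[0,1]$ and an unknown next-state law $P_h(\cdot\mid x)$. We write $P_hv(x)=\sum_{s'}P_h(s'\mid x)v(s')$. In episode $k\in[K]$ the agent follows a deterministic policy $\pi^k$ and visits the pairs $x_h^k=(s_h^k,a_h^k)$. Let $T=HK$, and let $V_h^\pi$ be the value function of $\pi$ at step $h$.

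**Safety Constraint.** Each state has an unknown cost $c(s)\in[0,1]$. A visit reveals $c(s)$ plus an independent, zero-mean, 1-sub-Gaussian noise. Given a threshold $\tau\in[0,1]$, put $\gamma(s)=(c(s)-\tau)_+$ and
$$\mathcal U=\{s:\gamma(s)>0\},\qquad \mathcal C_{\rm gap}=\min_{s\in\mathcal U}\gamma(s),\qquad C(K)=\sum_{k=1}^K\sum_{h=1}^H\gamma(s_h^k).$$
A policy is *feasible* if it almost surely avoids $\mathcal U$ at steps $1,\dots,H$.

**Learning Objective.** Let $\pi^*$ maximize $V_1^\pi(s_1)$ over feasible policies, and let $V^*=V^{\pi^*}$. The agent seeks to control both the violation $C(K)$ and the regret
$$R(K)=\sum_{k=1}^K\big(V_1^*(s_1)-V_1^{\pi^k}(s_1)\big).$$

## 4 Safe RL with Step-wise Violation Constraints

### 4.1 Assumptions and Problem Features

**Assumption 4.1.** A feasible policy exists.

Let $\Delta_h(x)$ be the support of $P_h(\cdot\mid x)$. Starting from $\mathcal U_{H+1}=\emptyset$, define the safe actions and the potentially unsafe states by
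$$A_h^{\rm safe}(s)=\{a:\Delta_h(s,a)\cap\mathcal U_{h+1}=\emptyset\},\qquad \mathcal U_h=\mathcal U\cup\{s:A_h^{\rm safe}(s)=\emptyset\}.\tag{1}$$
Backward induction on $h$ gives two facts.

- **(F1)** Shrinking $\mathcal U$ and the sets $\Delta_h(x)$ can only shrink each $\mathcal U_h$ and enlarge each $A_h^{\rm safe}(s)$.
- **(F2)** If $\pi^*$ reaches $s$ at step $h$ with positive probability, then $\pi_h^*(s)\in A_h^{\rm safe}(s)$ and $s\notin\mathcal U_h$. Indeed, $s\notin\mathcal U$, and $\pi^*$ reaches every successor of $(s,\pi_h^*(s))$. In particular, $s_1\notin\mathcal U_1$.

Xiong et al. also include all of $\mathcal U_{h+1}$ in $\mathcal U_h$. We call this the *nested recursion*.

### 4.2 Algorithm SUCBVI

Fix $\delta\in(0,1)$. We use the original bonuses, with natural logarithms and $\alpha(0)=\beta(0)=\infty$:
$$L=\log\frac{5SAHK}{\delta},\qquad \ell=\log\frac{SK}{\delta},\qquad \alpha(n)=7H\sqrt{\frac Ln},\qquad \beta(n)=\sqrt{\frac{2\ell}{n}}.$$
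Before episode $k$, let $N^k(s)$ be the number of visits to $s$ and $\hat c^k(s)$ its average observed cost. Let $N_h^k(x)$ be the number of uses of $x$ at step $h$, $\hat P_h^k(\cdot\mid x)$ the empirical next-state law, and $\Delta_h^k(x)$ the set of successors seen.

> **Algorithm 1 (SUCBVI, corrected).** Set $V_h^0\equiv H$ for $h\le H$, and $V_{H+1}^k\equiv0$. In episode $k$:
>
> 1. Let $\mathcal U^k=\{s:\hat c^k(s)-\beta(N^k(s))>\tau\}$.
> 2. Apply (1) to $\mathcal U^k$ and $\Delta^k$ to obtain $\mathcal U_h^k$ and $A_h^{k,\rm safe}(s)$.
> 3. For $h=H,\dots,1$ and all $x$ and $s$:
>    - set $Q_h^k(x)=\min\{H,\ r_h(x)+\hat P_h^kV_{h+1}^k(x)+\alpha(N_h^k(x))\}$;
>    - let $\pi_h^k(s)$ maximize $Q_h^k(s,\cdot)$ over $A_h^{k,\rm safe}(s)$ if $s\notin\mathcal U_h^k$, and over all actions otherwise;
>    - set $V_h^k(s)=\min\{V_h^{k-1}(s),\ Q_h^k(s,\pi_h^k(s))\}$.
> 4. Execute $\pi^k$.

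Ties may be broken by any rule based on past episodes. The printed algorithm differs in two places: it uses the nested recursion, and it sets $V_h^k(s)=Q_h^k(s,\pi_h^k(s))$.

**Theorem 4.2.** *Under Assumption 4.1, for every $K\ge1$, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$R(K)\le26\sqrt{H^3SATL},\qquad C(K)\le\min\Big\{\sqrt{8STL},\ \frac{8SL}{\mathcal C_{\rm gap}}\Big\}+S^2AH^2+50H^2L.$$
*The bound on $C(K)$ also holds for the printed algorithm, under the original assumption that $s_1\notin\mathcal U_1$ for the nested recursion.*

The complete proof is in Appendix A.1. By optimism, the regret telescopes into bonuses, a martingale and the model error, and the ordering argument bounds the last of these. For the violation, we discard at most $S^2AH$ episodes. The number $n_s$ of remaining visits to $s$ then satisfies $n_s\gamma(s)^2\le8\ell$, which yields both bounds.

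## 5 Lower Bounds for the Uncorrected Statement

The next theorem shows that each correction is needed even when the other two are made. It plays no part in the proof of Theorem 4.2.

**Theorem 5.1.** *Let $\delta=1/4$.*

1. *Fix an integer $J\ge4$. For all large $H$ and $K=H^J$, there is an instance with $S=1$ and $A=2$ on which $R(K)\ge\frac79\sqrt{H^3TL}$, with or without the running minimum.*
2. *With the nested recursion, there is a fixed instance with $s_1\notin\mathcal U_1$ on which $R(K)\ge K/2-\mathcal O(\log K)$, with or without the running minimum.*
3. *Remove the running minimum from Algorithm 1. For every integer $q\ge1$, there are an instance, a tie-breaking rule and a number $K$ such that, with probability at least $1/2$,*
$$R(K)>(HL)^q\sqrt{SAT}+(SAHL)^q.$$

Part 3 uses two freedoms that the original statement leaves open. Ties depend on the history, and the noises are independent but not identically distributed. We do not know whether the running minimum can be dropped if either freedom is removed. Remark A.4 gives the bound that we can prove without the running minimum.

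## 6 Conclusion

We proved the violation guarantees of SUCBVI as stated, and its announced regret rate for all $T$ after corrections that counterexamples justify. Keeping the value estimates decreasing reduces the main statistical difficulty to a union bound over orderings of the states. That argument does not involve safety, so taking $\tau=1$ also gives a short analysis of optimistic value iteration with Hoeffding bonuses and no $S^2A$ term.

## Appendix A: Proofs of Main Results

We use two standard inequalities.

- **Hoeffding–Azuma.** If each of $n$ martingale differences lies, given the past, in an interval of length $b$, then their sum exceeds $t>0$ with probability at most $e^{-2t^2/(nb^2)}$.
- **Ville.** A nonnegative supermartingale started at $1$ ever reaches $y$ with probability at most $1/y$.

### A.1 Proof of Theorem 4.2

If $K<50HL$, then $T<50H^2L$, and both claims follow from $R(K),C(K)\le T$. So assume $K\ge50HL$.

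For each $(h,x)$, draw in advance $K$ samples from $P_h(\cdot\mid x)$, all independent. The $n$-th use of $x$ at step $h$ reads the $n$-th sample. Let $\hat P_{h,n}(\cdot\mid x)$ be the empirical law of the first $n$ samples. For an unused pair we set $\hat P_h^k(\cdot\mid x)=P_h(\cdot\mid x)$, which does not affect the algorithm.

**Lemma A.1 (Confidence bounds).** *With probability at least $1-3\delta/5$, for all $k$, $h$ and all previously visited $s$ and $x$,*
$$|\hat c^k(s)-c(s)|\le\beta(N^k(s)),\qquad (P_h-\hat P_h^k)V_{h+1}^*(x)\le\alpha(N_h^k(x)).$$

*Proof.* By Hoeffding's inequality and a union bound over $(h,x,n)$, the second claim fails with probability at most $SAHKe^{-98L}\le\delta/5$.

For the first, let $M_n$ be the sum of the first $n$ noises at $s$. Averaging $e^{\lambda M_n-\lambda^2n/2}$ over $\lambda\sim\mathcal N(0,\ell)$ gives the supermartingale $(1+n\ell)^{-1/2}\exp\big(\ell M_n^2/(2+2n\ell)\big)$. If $|M_n|>n\beta(n)$ for some $1\le n\le T$, it exceeds $e^{\ell-1}/\sqrt{TL}$. By Ville's inequality, this happens for some $s$ with probability at most $Se^{1-\ell}\sqrt{TL}=e\delta\sqrt{HL/K}\le2\delta/5$. ∎

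**Lemma A.2 (Model error).** *With probability at least $1-\delta/5$, simultaneously for all $h$ and all functions $H\ge v^1\ge\dots\ge v^K\ge0$ on the states,*
$$\sum_{k=1}^K(\hat P_h^k-P_h)v^k(x_h^k)\le3H\sqrt{SAKL}.$$

*Proof.* Fix $h$ and an ordering of the states. For each pair $x$, let
$$Y_x=\max_{n,B}\ \sqrt n\,\big(\hat P_{h,n}(B\mid x)-P_h(B\mid x)\big)_+,$$
where $n\in[K]$ and $B$ ranges over the $S$ nonempty initial segments of the ordering. Each term $D$ in this maximum has $\Pr(D>t)\le e^{-2t^2}$, so $\mathbb Ee^{D^2}\le1+\int_1^\infty y^{-2}\,dy=2$. Hence $\mathbb Ee^{Y_x^2}\le2SK$.

The $Y_x$ are independent. By Markov's inequality, $\sum_xY_x^2\le2SAL$ holds for every $h$ and every ordering, except with probability
$$H\,S!\,(2SK)^{SA}e^{-2SAL}\le H\,(2S^2Ke^{-2L})^{SA}\le\delta/5.$$

On this event, take any $v^1\ge\dots\ge v^K$ and any $t\in[0,H]$. The sets $B_k=\{s:v^k(s)>t\}$ are nested, so they are initial segments of a single ordering. Use the variables $Y_x$ of that ordering, and put $N_x=N_h^{K+1}(x)$. Since $\sum_xN_x=K$, the Cauchy–Schwarz inequality gives
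$$\sum_k(\hat P_h^k-P_h)(B_k\mid x_h^k)\le\sum_x\sum_{n=1}^{N_x}\frac{Y_x}{\sqrt n}\le2\sum_xY_x\sqrt{N_x}\le2\sqrt{2SAKL}.$$
Integrate over $t$, using $v^k(s)=\int_0^H\mathbf 1\{v^k(s)>t\}\,dt$. ∎

From now on, assume the events of both lemmas. Then $\mathcal U^k\subseteq\mathcal U$. Since also $\Delta_h^k(x)\subseteq\Delta_h(x)$, (F1) gives
$$\mathcal U_h^k\subseteq\mathcal U_h,\qquad A_h^{\rm safe}(s)\subseteq A_h^{k,\rm safe}(s).\tag{2}$$

**Lemma A.3 (Optimism).** *If $\pi^*$ reaches $s$ at step $h$ with positive probability, then $V_h^k(s)\ge V_h^*(s)$ for all $k$.*

*Proof.* Use backward induction on $h$, the case $h=H+1$ being trivial. Let $x=(s,\pi_h^*(s))$. By (F2) and (2), $Q_h^j(s,\pi_h^j(s))\ge Q_h^j(x)$ in every episode $j$. Every observed successor of $x$ is reached by $\pi^*$, so either $Q_h^j(x)=H$ or
$$Q_h^j(x)\ge r_h(x)+\hat P_h^jV_{h+1}^*(x)+\alpha(N_h^j(x))\ge V_h^*(s).$$
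Take the minimum over $j\le k$. ∎

**Regret.** Put $W_h^k=V_h^k-V_h^{\pi^k}$ and $n_h^k=\max\{N_h^k(x_h^k),1\}$. We have $V_h^k(s_h^k)\le Q_h^k(x_h^k)$, and $\alpha(1)\ge H$ covers unused pairs. Subtracting the Bellman equation of $\pi^k$ therefore gives
$$W_h^k(s_h^k)\le W_{h+1}^k(s_{h+1}^k)+\alpha(n_h^k)+(\hat P_h^k-P_h)V_{h+1}^k(x_h^k)+\xi_h^k,$$
where $\xi_h^k=P_hW_{h+1}^k(x_h^k)-W_{h+1}^k(s_{h+1}^k)$. By Lemma A.3 and telescoping,
$$R(K)\le\sum_{h,k}\alpha(n_h^k)+\sum_{h,k}(\hat P_h^k-P_h)V_{h+1}^k(x_h^k)+\sum_{h,k}\xi_h^k.$$

- The first sum is at most $21H^2\sqrt{SAKL}$, because $\sum_k(n_h^k)^{-1/2}\le3\sum_x\sqrt{N_h^{K+1}(x)}\le3\sqrt{SAK}$ for each $h$.
- The second is at most $3H^2\sqrt{SAKL}$, by Lemma A.2 with $v^k=V_{h+1}^k$.
- The third is at most $H\sqrt{2TL}$, except with probability $e^{-L}\le\delta/5$, by Hoeffding–Azuma with $b=2H$.

Thus $R(K)\le26\sqrt{H^3SATL}$, and the failure probabilities add up to at most $\delta$.

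**Violation.** Call episode $k$ *regular* if $s_{h+1}^k\in\Delta_h^k(x_h^k)$ for all $h<H$. Every other episode reveals a new transition, so at most $S^2A(H-1)$ episodes are not regular.

By (2), $s_1\notin\mathcal U_1^k$. In a regular episode, $s_h^k\notin\mathcal U_h^k$ implies $a_h^k\in A_h^{k,\rm safe}(s_h^k)$, and hence $s_{h+1}^k\notin\mathcal U_{h+1}^k$. So a regular episode avoids $\mathcal U^k$. By Lemma A.1, every state $s$ that it visits has $\gamma(s)\le2\beta(N^k(s))$.

Discard the episodes that are not regular. For each state, also discard the last regular episode that visits it. At most $S^2AH$ episodes are discarded, and they contribute at most $S^2AH^2$ to $C(K)$.

Let $n_s$ count the remaining visits to $s$. They all precede the last regular episode $k$ that visits $s$, so $n_s\le N^k(s)$ and
$$n_s\gamma(s)^2\le8\ell.$$
This gives both $\sum_sn_s\gamma(s)\le\sum_s\sqrt{8\ell n_s}\le\sqrt{8ST\ell}$ and $\sum_sn_s\gamma(s)\le8S\ell/\mathcal C_{\rm gap}$.

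The violation argument does not use the values $V^k$, and (F1) also holds for the nested recursion. It therefore covers the printed algorithm too. ∎

**Remark A.4.** The running minimum was needed only to apply Lemma A.2. Without it, take a union bound over all $2^S$ sets, as in Jaksch et al. (2010). With probability at least $1-\delta/5$, this gives $(\hat P_{h,n}-P_h)(B\mid x)\le\sqrt{(S+L)/(2n)}$ for all $h,n,x,B$. The same proof then yields $R(K)\le26\sqrt{H^3SAT(S+L)}$.

If the kernel does not depend on $h$, the true sets in (1) are already nested. In that case both regret bounds hold with either recursion.

### A.2 Proof of Theorem 5.1

Call an action *allowed* if it lies in $A_h^{k,\rm safe}(s)$. If episode $k$ uses only deterministic transitions from step $h$ on, then unrolling the update gives
$$Q_h^k(x_h^k)\le\sum_{j\ge h}\big(r_j(x_j^k)+\alpha(N_j^k(x_j^k))\big).\tag{3}$$

#### Part 1

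Take one state, with cost zero and no noise. At every step, actions 1 and 2 pay $\varepsilon=\alpha(K)$ and $0$. For large $H$ we have $\varepsilon\le1/3$.

In all but $2H(441H^2L+1)=o(K)$ episodes, every action used has bonus at most $1/3$. In those episodes (3) gives $Q_h^k(x_h^k)\le2H/3$, so neither action's value is truncated.

Suppose action 2 is used fewer than $K/9$ times at step $h$. Then one of those episodes selects action 1 after it has been used at least $K/4$ times. At that moment the count $n$ of action 2 satisfies $\alpha(n)\le\varepsilon+\alpha(K/4)=3\alpha(K)$. So $n\ge K/9$, a contradiction. Hence $R(K)\ge HK\varepsilon/9=\frac79\sqrt{H^3TL}$. ∎

#### Part 2

Take $H=4$, $\tau=0$, no noise, and states $s_1,y,f,u,o$. The state $u$ costs $1$ and the others cost $0$.

At step 1, actions $1,2,3$ lead from $s_1$ to $o,f,y$ and pay $0,\frac12,1$. The state $y$ leads to $f$, and at step 3 the state $f$ leads to $u$. All other transitions lead to $o$, and all other rewards vanish. Then $s_1\notin\mathcal U_1$ because of action 1, and $V_1^*(s_1)=1/2$ because action 2 is feasible.

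While action 3 is allowed, its $Q$-value is at least $1$. By (3), other actions are chosen in only $\mathcal O(L)$ such episodes. Once action 3 has been used more than $2\ell$ times, $u$ lies in $\mathcal U^k$ permanently. Later episodes that use action 3 are not regular, so there are $\mathcal O(1)$ of them.

Thus action 3 is disallowed after $\mathcal O(L)$ episodes, which requires $f\in\mathcal U_3^k$. The estimated sets only grow, so the nested recursion keeps $f$ in $\mathcal U_2^k$ from then on. Action 2 is used at most once more, and $R(K)\ge K/2-\mathcal O(L)$. ∎

#### Part 3

A new transition can take a state out of $\mathcal U^k$ by supplying one more cost sample. We use this to reset the allowed actions many times, each time fitting them to the sampling error of one pair.

Let $m$ be large and even. Throughout, "w.h.p." means with probability tending to $1$ as $m\to\infty$. Set
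$$K=m^{34+4q},\quad H=\lceil2\log_2K\rceil+5,\quad \overline n=\frac K{m^2},\quad \underline n=\frac{\overline n}{m^{1/4}},\quad \varepsilon=\underline n^{-1/2},\quad p=\frac1{2\overline n}.$$
Then $H$, $L$ and $\ell$ are $\mathcal O(\log m)$.

**The instance.** The states are $s_1$, $o$, $\omega$, the states $d_i,y_i,z_i$ for $i\in[m]$, the *switches* $g,w_i,u_i$ for $i\in[m]$, and one *relay* $f_v$ for each switch $v$. Unless stated otherwise, all actions at a state act alike, transitions lead to $o$, and rewards equal $1$. There are $A=5m+3$ actions, which act at $s_1$ as follows.

- The *safe* action pays $\frac12+\varepsilon$.
- The $m$ *risky* actions lead to $d_1,\dots,d_m$.
- Each *control* action leads to its target with probability $m^{-3}$, and to $f_g$ otherwise. There is one for each switch (its *button*), a second one for each $w_i$ (its *key*), one for each $z_i$, and one for $\omega$.

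The remaining transitions are these.

- The state $d_i$ leads to $g$ with probability $p$, and to a uniform $y_j$ otherwise.
- At $y_j$, action 1 leads to $f_{u_j}$. The other actions pay $0$.
- At $z_i$, action $a$ leads to a uniform $u_j$ with probability $m^{-3}$, and to $f_{w_a}$ otherwise, with $a$ read modulo $m$.
- The state $\omega$ leads to a uniform relay with probability $1/H$, and stays put otherwise.
- Before step $H-1$, the relay $f_v$ stays put with probability $1/2$ and otherwise leads to $o$. At step $H-1$ it leads to $v$.

A relay entered by step 4 reaches its switch with probability at most $K^{-2}$. So w.h.p. only episodes that pass through $\omega$ reach a switch from a relay.

**The costs.** Let $\tau=0$. Switches cost $\eta=\sqrt{2\ell}\,m^{-6}$, and the other states cost $0$ and have no noise. A feasible policy must take the safe action, so $V_1^*(s_1)=H-\frac12+\varepsilon$.

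Call a switch *blocked* if it lies in $\mathcal U^k$, and *free* otherwise. After $n$ visits it is blocked exactly when $Z_n=n\eta+M_n-\sqrt{2n\ell}>0$. Let its first $m^{12}$ noises vanish. Then $Z_n\le0$ for $n\le m^{12}$, with equality at $n=m^{12}$.

For $n>m^{12}$, we want $Z_n=\eta$ when $m^2$ divides $n$, and $Z_n=0$ otherwise. This prescribes noise values $\theta_n$ with $|\theta_n|\le2\eta$. Let the $n$-th noise equal $\theta_n$ with probability $1-|\theta_n|$, and $\theta_n-\operatorname{sgn}\theta_n$ otherwise. It has mean zero and range at most $1$, so it is 1-sub-Gaussian.

The procedure below blocks each switch at most $2m^2$ times, so it reads $\mathcal O(m^5)$ such noises. Since $m^5\eta\to0$, w.h.p. all take their prescribed values. Thus *a switch is blocked exactly when its count exceeds $m^{12}$ and is divisible by $m^2$*.

**The tie-breaking rule.** The rule may select any allowed action whose $Q$-value is $H$. This includes any allowed action used at most $49L$ times. It also includes every allowed control action, since all subsequent rewards equal $1$. While nothing is blocked, it includes the risky actions as well.

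The rule begins by revealing transitions.

1. It uses each control action once, and then each pair $(z_i,a)$ once. W.h.p. all these first uses lead to relays.
2. It uses a risky action until every $y_j$ has been visited, choosing action 1 on each first visit.
3. It uses the control action of $\omega$ until each action at each relay has been seen to stay put (before step $H-1$) or to reach its switch (at step $H-1$), at every such step where the relay can be reached. W.h.p. each of these transitions occurs within the first $49L$ uses of its action.

This takes $\mathcal O(m^6H^2)$ episodes in expectation, so w.h.p. nothing is blocked yet. From now on, blocking $g$ disallows all control actions, blocking $w_a$ disallows the actions congruent to $a$ at every $z_i$, and action 1 at $y_j$ is allowed exactly when $u_j$ is free.

While $g$ is free, the rule can block any free switch by repeating its button. It first blocks all the $w_a$. Then, for $a=1,\dots,m$, it repeats the key of $w_a$ until $w_a$ is hit and thereby freed. The key is allowed because its only known successor is $f_g$. The rule next performs the following round for $i=1,\dots,m$, and afterwards blocks $w_a$ again.

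- **Reset.** Block all the $u_j$. Repeat the control action of $z_i$ until every $u_j$ has been hit. The allowed actions at $z_i$ are those congruent to $a$: their only known successor was $f_{w_a}$, and each new successor is freed by the visit that reveals it. W.h.p. every reset ends after fewer than $m^2$ hits, so no $u_j$ is blocked again during it.
- **Select.** Choose a set $B$ of $m/2$ states $y_j$, as specified below. Block every $u_j$ with $y_j\notin B$, and then block $g$.
- **Play.** Break ties arbitrarily until a transition from some $d_j$ hits $g$, which frees it.

The episodes outside play phases number $\mathcal O(m^{16})$ in expectation, the main cost being $\mathcal O(m^{13})$ button hits. So w.h.p. there are at most $m^{17}$ of them.

Since $Kp=m^2/2$, w.h.p. fewer than $m^2$ risky episodes hit $g$. The run therefore ends before the rounds are exhausted. Also, w.h.p. every play phase has at most $L/p=2L\overline n$ risky episodes.

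**The choice of $B$.** Call a pair $(d_i,a)$ *unspent* if it has never led to $g$. Its observed successors are the first entries of a list of independent uniform states $y_j$, which we draw in advance. Let $B(n_0)$ contain, for each $j\le m/2$, whichever of $y_{2j-1}$ and $y_{2j}$ is more frequent among the first $n_0$ entries, with ties going to the former.

For $n_0\ge m$, the difference $D$ of these two counts has variance $\sigma^2=2n_0/m$ and fourth moment at most $4\sigma^4$. Hölder's inequality gives $\mathbb E|D|\ge\sigma/2$. Hence, in expectation, $B(n_0)$ contains at least $n_0/2+\sqrt{mn_0}/8$ of the first $n_0$ entries.

Changing one entry changes this number by at most $1$. Apply Hoeffding–Azuma to its Doob martingale, and separately to entries $n_0+1,\dots,n$, each with deviation $\sqrt{nL}$. A union bound shows that w.h.p., for every list, every $n_0$ with $n_0=0$ or $n_0\ge m$, and every $n\in[K]$ with $n\ge n_0$, the empirical law $\hat P_n$ of the list satisfies
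$$\hat P_n(B(n_0))+\alpha(n)\ge\frac12+\frac{\sqrt{mn_0}}{8n}+\frac5{\sqrt n}.\tag{4}$$

The rule chooses $B$ according to two cases.

- If at least $m^2$ unspent pairs have count below $\underline n$, it takes $B=B(0)$, which is the same for all pairs. Since $2L\overline n<m^2\underline n$, one of these pairs has count below $2\underline n$ throughout the play phase. For that pair, the last term of (4) is at least $2\varepsilon$.
- Otherwise some unspent pair has a count $n_0\in[\underline n,\overline n]$. Indeed, there are more than $5m^2$ pairs, fewer than $m^2$ are spent, and at most $m^2$ have count above $\overline n$. The rule takes that pair's set $B(n_0)$. Its count stays at most $3L\overline n$, so the middle term of (4) is at least $\varepsilon m^{1/4}/(24L)\ge2\varepsilon$.

**The regret.** During a play phase, unspent pairs are allowed and $V_3^k(y_j)\ge H-3+\mathbf 1\{y_j\in B\}$. This is where the absence of the running minimum matters. By the choice of $B$, some allowed risky action always has $Q$-value at least $H-\frac12+2\varepsilon=V_1^*(s_1)+\varepsilon$.

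By (3), the safe action can then be chosen only if some pair on its path has bonus at least $\varepsilon/H$. This happens in at most $AH(49H^4L\underline n+1)=o(K)$ episodes. So $(1-o(1))K$ episodes take a risky action during a play phase.

In each of them, the policy has value at most $H-(1-p)/2$, and so regret at least $\varepsilon/2$. Safe episodes have regret $0$, and every episode has regret at least $-1$. Therefore, w.h.p.,
$$R(K)\ge(1-o(1))\frac{K\varepsilon}2-m^{17}\ge\frac13m^{9/8}\sqrt K.$$
Since $S,A=\mathcal O(m)$ and $H,L=\mathcal O(\log m)$, this exceeds $(HL)^q\sqrt{SAT}+(SAHL)^q$ for large $m$. ∎
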